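\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\re}{\operatorname{Re}}

\title{Optimal drop law and queue averaging\\ in the TCP-RED dynamical model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A router should hold its queue near a target whatever the number of users. We
study how far this is possible in the discrete-time TCP-RED model when only an
upper bound $A$ for the bandwidth-delay product is known. Write the ratio
between the ends of a range of stable loads as
$((A+q_{\max})/(A+q_{\min}))^{R}$, where the equilibrium queue must lie between
$q_{\min}$ and $q_{\max}$. For RED with averaging weight $w$, the largest
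exponent $R$ over all nondecreasing drop laws is exactly $2/w$, and a power law
attains it with global stability. A better average makes the exponent
quadratic. For smooth rules built on two exponential averages in cascade, the
best exponent is $(2+o(1))/w^{2}$ as $w\to0$, if global stability is required
for every monotone traffic response no steeper than that of TCP. With $m$
stored samples, an explicit weighted mean gives global exponential stability
for every $1<R<\frac12\csc^{2}\frac{\pi}{2m+4}$. No smooth rule with this
memory reaches twice that bound if it must remain stable in the presence of
loss-insensitive connections. Both quadratic designs track slowly varying
traffic, whereas stability under arbitrary variation limits smooth rules with
memory $m$ to an exponent of order $m$. In the network model of Amig\'o et al.,
13 samples stabilize the queue between the thresholds for every feasible number
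of users, from 1 to 4368.
\end{abstract}

\section{Introduction}

The load of an Internet link varies over orders of magnitude, and the router in
front of it does not know how many connections it serves. Its Active Queue
Management (AQM) algorithm sees the queue and chooses a packet drop
probability. If it reacts weakly, the queue moves with the load until the
buffer is full or empty. If it reacts strongly, the queue oscillates. This
paper is about the best compromise between these two failures.

Random Early Detection (RED) \cite{FJ} applies an increasing \emph{drop law} to
an exponential average of the queue. Following \cite{FB}, Ranjan, Abed and La
\cite{RAL} described its interaction with TCP by a one-dimensional map, and
showed that the equilibrium loses stability when the load is light. Amig\'o,
Duran, Gim\'enez, Mart\'{\i}nez-Bonastre and Valero \cite{ADGMV} took as their
main concern the open problem of keeping the queue stable near a target
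independently of the load. They replaced the linear drop law by a beta
distribution function, proved sufficient conditions for global stability, and
found numerically that some beta laws enlarge the range of stable loads. Many
other shapes have been proposed; see \cite{GMAMV} and the references there. In
particular, an exponential law was used in \cite{LBS} to obtain local stability
in a fluid model. This leaves two questions. Which drop law is the best one?
And is the drop law the right part of RED to change?

We answer both in the model of \cite{RAL,ADGMV}. The range of loads that an AQM
can regulate is measured by a \emph{load exponent} $R$, which is proportional
to the logarithm of the ratio between the largest and the smallest load. For
RED with averaging weight $w$, the maximum of $R$ over all nondecreasing drop
laws is $2/w$, and a power law attains it. Thus $R$ grows linearly with the
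averaging time $1/w$. With a different average it grows quadratically. For
smooth rules with two averages in cascade we find the asymptotically exact
optimum $2/w^{2}$, under global stability for the class of traffic defined in
Section~\ref{sec-2}. For smooth rules that store $m$ samples we find the
optimum within a factor smaller than $2$; the upper bound requires stability
also when some connections do not react to losses. The only information our
designs need about the traffic is an upper bound for the bandwidth-delay
product.

Several tools come from other fields. RED is a gradient descent on a convex
function of one variable, and the quadratic gain is the counterpart of the
acceleration of Polyak and Nesterov \cite{Polyak,Nesterov}. Our design with two
averages is a momentum method, close to those of \cite{VFL,VL}, and its
asymptotic constant corresponds to the one obtained in \cite{VL}. The stability
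criterion of Section~\ref{subsec-52} is that of Jury and Lee \cite{JL}, in the
exponentially weighted form of \cite{LRP}. Periodic orbits were used to
disprove global convergence in \cite{HCS,LRP,GTD}. The constant in our upper
bound for $m$ samples comes from a theorem of Dmitrishin and Khamitova
\cite{DK,DHKKS} on \emph{local} stabilization by delayed feedback. What is new
here, as far as we know, is the conversion of stability into limits on the
load, the optimal drop law, the cycles that make the constant $2$ sharp, and a
finite window that achieves more than half of the local optimum
\emph{globally}.

The paper is organized as follows. Section~\ref{sec-2} recalls the model, and
Section~\ref{sec-3} generalizes it and states the main theorem. The limits
imposed by local stability are derived in Section~\ref{sec-4}.
Section~\ref{sec-5} contains the designs and completes the proof. Time-varying
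traffic is the subject of Section~\ref{sec-6}. In Section~\ref{sec-7} we
evaluate the results on the network of \cite{ADGMV}, and Section~\ref{sec-8}
lists what remains open.

\section{The TCP-RED dynamical model}\label{sec-2}

Consider $N$ users who share a link with capacity $C$, packet size $M$,
round-trip propagation delay $d$ and buffer size $B$. Write
$[x]_a^b=\min\{\max\{x,a\},b\}$. The model assumes that the sources settle
within one time step. If the drop probability during step $n$ is $p_n$, each
user keeps $K/\sqrt{p_n}$ packets in flight, where $K$ is a constant, and the
\emph{current} queue size is
\begin{equation}\label{queue}
q_n=\left[\frac{NK}{\sqrt{p_n}}-A_2\right]_0^B
\end{equation}
($q_n=B$ if $p_n=0$). In \cite{ADGMV}, $A_2=Cd/M$. Connections limited by their
receiver windows do not react to drops. If they keep $U$ packets in flight,
then $A_2=Cd/M-U$, which may be negative. We suppose that the router knows a
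number $A>0$ with $Cd/M\le A$. Accordingly, the \emph{load} $N$ is any positive
real number, and $A_2$ is any real number with $A_2\le A$.

RED closes the loop by
\begin{equation}\label{red}
\bar q_n=(1-w)\bar q_{n-1}+wq_n,\qquad p_{n+1}=P(\bar q_n),
\end{equation}
where $0<w<1$ and $P:[0,B]\to[0,1]$ is nondecreasing. We fix thresholds
$0\le q_{\min}<q_{\max}\le B$ between which the queue should stay. With a beta
law for $P$, Equations (\ref{queue})--(\ref{red}) give the map of \cite{ADGMV},
apart from the convention made there that the queue empties when
$\bar q\ge q_{\max}$. That convention does not affect the local dynamics
between the thresholds.

Our designs will work for more general traffic, $q_n=Q(p_n)$. A
\emph{response} $Q:[0,1]\to[0,B]$ is called \emph{admissible} if
\begin{equation}\label{adm}
Q(p)\ \text{is nonincreasing}\quad\text{and}\quad
\sqrt p\,(A+Q(p))\ \text{is nondecreasing}.
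\end{equation}
Throughout we use the variables
\begin{equation*}
y=\log(A+q),\qquad u=\tfrac12\log p,
\end{equation*}
and denote by $y_{\min},y_{\max}$ the values of $y$ at the thresholds.
Condition (\ref{adm}) says that $y$ is a nonincreasing, $1$-Lipschitz function
of $u$.

The response (\ref{queue}) is admissible. Indeed, before clipping we have
$\sqrt p\,(A+q)=NK+(A-A_2)\sqrt p$, and clipping preserves (\ref{adm}). Mixtures
of round-trip times are admissible too. For classes of users with
$D_i=Cd_i/M\le A$, the queue is obtained by clipping the root $q>-\min_iD_i$ of
\begin{equation*}
1=\sum_i\frac{N_iK/\sqrt p+U_i}{D_i+q}
=\sum_i\frac{N_iK+U_i\sqrt p}{x-(A-D_i)\sqrt p},\qquad x=\sqrt p\,(A+q).
\end{equation*}
The first sum shows that $q$ decreases with $p$, and the second that $x$ does
not decrease.

\section{A generalized AQM model}\label{sec-3}

Besides RED, we consider two kinds of AQM.

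\begin{description}
\item[Double averaging.] For a $C^1$ function $\chi$ on $[0,B]$ with $\chi'>0$,
\begin{equation}\label{double}
\begin{aligned}
s_n&=(1-w)s_{n-1}+w\chi(q_n),\qquad t_n=(1-w)t_{n-1}+ws_n,\\
p_{n+1}&=F(s_n,t_n).
\end{aligned}
\end{equation}
The state is $(s_n,t_n)\in\chi([0,B])^2$.

\item[Memory $m$.] The state consists of the last $m$ queue sizes, and
\begin{equation*}
p_{n+1}=F(q_n,\dots,q_{n-m+1}).
\end{equation*}
\end{description}

In all three cases, a constant queue $q$ determines one rest state and one drop
probability $p(q)$. We call $q\in(q_{\min},q_{\max})$ an \emph{operating
point}. An AQM of the last two kinds is \emph{smooth} if $F$ is positive and
$C^1$ near the rest state of each operating point. Otherwise $F$ is an
arbitrary function with values in $[0,1]$; it need not be monotone.

An operating point $q$ with $p(q)>0$ is an equilibrium for (\ref{queue})
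precisely when
\begin{equation}\label{equil}
NK=(A_2+q)\sqrt{p(q)}.
\end{equation}
There is one such load for each $A_2\in(-q,A]$. We say that $q$ is
\emph{robustly stable} if its rest state is Lyapunov stable for all these pairs
$(N,A_2)$. A load $N$ is \emph{regulated} if the pair $(N,A)$ has a robustly
stable operating point as an equilibrium. The \emph{load exponent} of the AQM
is
\begin{equation*}
\frac{\big|\{\log N: N\text{ is regulated}\}\big|}{\log\Gamma},
\qquad\Gamma=\frac{A+q_{\max}}{A+q_{\min}},
\end{equation*}
where $|\cdot|$ is the Lebesgue outer measure. If the regulated loads form an
interval $(N_1,N_2)$, then exponent $R$ means that $N_2/N_1=\Gamma^R$.

Finally, an AQM is \emph{globally stable} if, for every admissible response, it
has a Lyapunov stable equilibrium that attracts all orbits. In this case every
operating point with $p(q)>0$ is robustly stable.

All our designs use the drop law
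\begin{equation}\label{power}
P_R(\bar q)=p_{\max}\left(\frac{A+\min\{\bar q,q_{\max}\}}{A+q_{\max}}\right)^{2(R-1)},
\qquad R>1,\quad 0<p_{\max}\le1.
\end{equation}
By (\ref{equil}), a globally stable AQM with $p(q)=P_R(q)$ regulates exactly
the loads
\begin{equ}\end{equ}
\begin{equation}\label{range}
N_{\max}\Gamma^{-R}<N<N_{\max}:=\sqrt{p_{\max}}\,(A+q_{\max})/K,
\end{equation}
so its load exponent is $R$. When $A_2=A$, no load beyond $N_{\max}$ can be
held below $q_{\max}$ with $p\le p_{\max}$. When $-q_{\min}<A_2<A$, the
interval of loads given by (\ref{equil}) moves to the left and the ratio
between its endpoints increases.

\begin{theorem}\label{main}
\begin{description}
\item[(a)] RED with weight $w$ and any nondecreasing drop law has load exponent
at most $2/w$. With the law $P_{2/w}$ it is globally stable and has load
exponent $2/w$.

\item[(b)] Let $R^*(w)$ be the supremum of the load exponents of the smooth,
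globally stable AQMs with double averaging and weight $w$. Then
\begin{equation*}
R^*(w)\ge\frac{2-w}{w^2}\quad(0<w<1),\qquad\lim_{w\to0}w^2R^*(w)=2.
\end{equation*}

\item[(c)] Let $R_m=\frac12\csc^2\frac{\pi}{2m+4}$. For every $1<R<R_m$ there is
a smooth, globally stable AQM with memory $m$ and load exponent $R$. Every
smooth AQM with memory $m$ has load exponent at most
$\csc^2\frac{\pi}{2m+2}$, which is less than $2R_m$.
\end{description}
\end{theorem}

Suppose, for instance, that the queue must stay within $\varepsilon$ of a
target $q^*$ for all loads in $[N_1,N_2]$. The exponent needed is
$R\sim(A+q^*)\log(N_2/N_1)/(2\varepsilon)$ as $\varepsilon\to0$. RED then
requires an averaging time $1/w\ge R/2$. The least memory of a smooth, globally
stable AQM lies between $(\pi/2+o(1))\sqrt R$ and $(\pi/\sqrt2+o(1))\sqrt R$.

\section{Local stability}\label{sec-4}

With $A_2=A$, Equation (\ref{equil}) reads $\log(NK)=\mathcal L(y)$, where
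\begin{equation*}
\mathcal L(y)=y+\tfrac12\log p(e^y-A).
\end{equation*}
The upper bounds rest on one observation. Stability limits the slope of
$\mathcal L$, and the range of loads is the integral of this slope.

\subsection{RED}

\begin{proposition}\label{redbound}
Let $P$ be nondecreasing and $A_2=A$. Let $E$ be the set of values $\log(NK)$
for which RED has a Lyapunov stable equilibrium in $(q_{\min},q_{\max})$. Then
$|E|\le(2/w)\log\Gamma$. If $E$ is an interval of this length, then $P$ is a
constant multiple of $(A+q)^{4/w-2}$ on $(q_{\min},q_{\max})$.
\end{proposition}

\begin{proof}
Let $J\subset(y_{\min},y_{\max})$ be the interval on which $P(e^y-A)>0$, which
we may assume nonempty. The function $\mathcal L$ is strictly increasing on
$J$. Let $\psi:\mathbb R\to\bar J$ be the continuous nondecreasing function
with $\psi(\mathcal L(y))=y$. Up to a null set, every $\ell\in E$ is a point of
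differentiability of $\psi$ and has the form $\ell=\mathcal L(y)$, where $y$ is
an interior point of $J$ at which $\mathcal L$ is continuous. For such $y$, the
derivative $\mathcal L'(y)=1/\psi'(\ell)$ exists, possibly with the value
$+\infty$.

In the coordinate $x=A+\bar q$, the RED map near the equilibrium $e^y$ is
\begin{equation*}
f(x)=(1-w)x+wx\,e^{\ell-\mathcal L(\log x)}.
\end{equation*}
Hence $f'(e^y)=1-w\mathcal L'(y)$. If $\psi'(\ell)<w/2$, this derivative lies in
$[-\infty,-1)$ and the equilibrium is repelling. Therefore $\psi'\ge w/2$ almost
everywhere on $E$, and the bound follows from $\int\psi'\le\log\Gamma$.

If $E$ is an interval of length $(2/w)\log\Gamma$, then $\psi(\ell)-w\ell/2$ is
nondecreasing on $E$ and its total increase is at most $0$. So $\psi$ maps the
interior of $E$ affinely onto $(y_{\min},y_{\max})$, and $\mathcal L$ is affine
with slope $2/w$.
\end{proof}

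This proves the upper bound in Theorem~\ref{main}(a). Note that only stability
for $A_2=A$ has been used.

\subsection{Smooth AQMs}

Fix an operating point $q$ of a smooth AQM, and let $\eta_n$ be the deviation of
$y_n$ from its rest value. To first order, the deviation of $u_n$ is
$\sum_{k\ge1}h_k\eta_{n-k}$. For memory $m$ we have $h_k=0$ when $k>m$. For
double averaging,
\begin{equation}\label{hk2}
h_k=(\kappa_1k+\kappa_0)r^k,\qquad r=1-w,
\end{equation}
with real constants $\kappa_0,\kappa_1$. Set
\begin{equation*}
H_q(z)=1+\sum_{k\ge1}h_kz^k,
\end{equation*}
so that $\mathcal L'(y)=H_q(1)$. Let $\mathbb D$ denote the open unit disk.

\begin{proposition}\label{omit}
If $q$ is a robustly stable operating point of a smooth AQM, then $H_q$ takes no
value in $(-\infty,0]$ on $\mathbb D$. The load exponent is at most the supremum
of $H_q(1)$ over all such points (and is $0$ if there are none).
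\end{proposition}

\begin{proof}
Near the equilibrium, (\ref{queue}) becomes $e^{y_n}=NKe^{-u_n}+A-A_2$. By
(\ref{equil}), the linearized dynamics is
\begin{equation}\label{lin}
\eta_n=-b\sum_{k\ge1}h_k\eta_{n-k},\qquad b=\frac{A_2+q}{A+q},
\end{equation}
and $b$ runs over $(0,1]$ as $A_2$ runs over $(-q,A]$. If $H_q(z)=1-1/b$ with
$z\in\mathbb D$, then $\eta_n=z^{-n}$ solves (\ref{lin}). The Jacobian then has
the eigenvalue $1/z$, which contradicts Lyapunov stability.

In particular $H_q>0$ on $[0,1)$, so $\mathcal L'\ge0$ at the robustly stable
points. The second assertion follows because a $C^1$ map multiplies the outer
measure of a set by at most the supremum of the modulus of its derivative on
that set.
\end{proof}

We shall use the following theorem of Dmitrishin and Khamitova \cite{DK}; see
also \cite{DHKKS}. \emph{If $g$ is a real polynomial of degree at most $m$ with
$g(0)=0$ and $g(1)=1$, then at some point of the unit circle $g$ takes a real
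value not greater than $-\tan^2\frac{\pi}{2m+2}$.}

\begin{proposition}\label{coef}
Let $H(z)=1+\sum_{k\ge1}h_kz^k$ have real coefficients, be analytic on
$\mathbb D$, and take no value in $(-\infty,0]$ there.
\begin{description}
\item[(a)] $|h_k|\le4k$ for all $k\ge1$.
\item[(b)] If $H$ is a polynomial of degree at most $m$, then
$H(1)\le\csc^2\frac{\pi}{2m+2}$.
\end{description}
\end{proposition}

\begin{proof}
(a) This is classical. The function $\sqrt H$ has positive real part, so by
Carath\'eodory's inequality its coefficients are dominated by those of
$(1+z)/(1-z)$. The square of the latter function is $1+\sum4kz^k$.

(b) Let $0<x<1$ with $H(x)>1$, and apply the theorem just quoted to
$g(z)=(H(xz)-1)/(H(x)-1)$. At some point of $\mathbb D$, the function $H$ takes
a real value not greater than $1-(H(x)-1)\tan^2\frac{\pi}{2m+2}$. This value is
positive, so $H(x)<\csc^2\frac{\pi}{2m+2}$. The same inequality is trivial if
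$H(x)\le1$. Now let $x\to1$.
\end{proof}

Propositions \ref{omit} and \ref{coef}(b) prove the upper bound in
Theorem~\ref{main}(c).

\section{Global stability}\label{sec-5}

\subsection{The optimal drop law}

With $P=P_{2/w}$ and $A_2=A$, every operating point has multiplier exactly $-1$.
Nevertheless the following result holds, and with (\ref{range}) it completes the
proof of Theorem~\ref{main}(a).

\begin{theorem}
RED with weight $w$ and drop law $P_{2/w}$ is globally stable.
\end{theorem}

\begin{proof}
Let $Q$ be admissible and $\Lambda=2/w-1>1$. In the coordinate $x=A+\bar q$, the
dynamics is given by the continuous map $f(x)=(1-w)x+wX(x)$ of $[A,A+B]$ into
itself, where $X(x)=A+Q(P_{2/w}(x-A))$. By (\ref{adm}) and (\ref{power}), $X$ is
nonincreasing and $x^\Lambda X(x)$ is nondecreasing. In particular, $f$ has a
unique fixed point.

Suppose that $x_\pm=c(1\pm\tau)$ is a $2$-cycle, with $0<\tau<1$. The equations
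$f(x_\pm)=x_\mp$ give $X(x_\pm)=c(1\mp\Lambda\tau)$, so $\Lambda\tau<1$. The
inequality $x_-^\Lambda X(x_-)\le x_+^\Lambda X(x_+)$ then reads
\begin{equation*}
\operatorname{artanh}(\Lambda\tau)\le\Lambda\operatorname{artanh}\tau.
\end{equation*}
This is false, because $\operatorname{artanh}$ vanishes at $0$ and is strictly
convex on $[0,1)$.

If a continuous map of a compact interval has no $2$-cycle, then every orbit
converges to a fixed point \cite{Coppel}. Moreover, a globally attracting fixed
point of a continuous interval map is Lyapunov stable \cite{Sedaghat}.
\end{proof}

\subsection{A criterion for weighted means}\label{subsec-52}

Let $W(z)=\sum_{k\ge0}a_kz^k$ be nonconstant and analytic on $\mathbb D$, with
$a_0=1$ and $a_k\ge0$. Given $0<r<1$, set $h_k=a_kr^k$ and $R=W(r)$. We consider
the AQM
\begin{equation}\label{scheme}
\bar y_{n-1}=\frac1{R-1}\sum_{k\ge1}h_ky_{n-k},\qquad
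p_n=P_R\big(e^{\bar y_{n-1}}-A\big).
\end{equation}
That is, the power law is applied to a weighted geometric mean of the past
values of $A+q$.

For an admissible response, $y_n$ is a nonincreasing function of
$\bar y_{n-1}$ with Lipschitz constant $R-1$. This function has a unique fixed
point $y^*$. Put $\eta_n=y_n-y^*$ for $n\ge1$ and $\eta_n=0$ for $n\le0$. Then
\begin{equation}\label{lure}
\eta_n=\phi(v_n),\qquad v_n=\xi_n-\sum_{k\ge1}h_k\eta_{n-k}\qquad(n\ge1),
\end{equation}
where $\phi:\mathbb R\to\mathbb R$ is nondecreasing and $1$-Lipschitz,
$\phi(0)=0$, and $\xi_n$ is the contribution of the initial state. For a fixed
$T\ge1$ we write
\begin{equation*}
\|x\|^2=\sum_{n=1}^Tr^{-n}x_n^2.
\end{equation*}

\begin{proposition}\label{posit}
Let $\Pi(z)=\sum_{k\ge0}\Pi_kz^k$ have real coefficients and be analytic on
$\mathbb D$, with $\Pi(0)=1$ and $\re\Pi\ge0$. For every real sequence $\eta$
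that vanishes for $n\le0$,
\begin{equation*}
\sum_{n=1}^Tr^{-n}\eta_n\sum_{k\ge0}\Pi_kr^k\eta_{n-k}
\ge\frac{1-\sqrt r}{1+\sqrt r}\,\|\eta\|^2.
\end{equation*}
\end{proposition}

\begin{proof}
The left side equals
\begin{equation*}
\frac1{2\pi}\int_0^{2\pi}\re\Pi(\sqrt r\,e^{i\theta})\,
\Big|\sum_{n=1}^Tr^{-n/2}\eta_ne^{in\theta}\Big|^2d\theta.
\end{equation*}
Apply Harnack's inequality to $\re\Pi$, and then Parseval's identity.
\end{proof}

\begin{theorem}\label{criterion}
Suppose that
\begin{equation}\label{freq}
\re\,[(1-z)W(z)]\ge0\qquad\text{for all }z\in\mathbb D.
\end{equation}
Then, for every real sequence $\xi$ and every $T\ge1$, the solution of
(\ref{lure}) satisfies
\begin{equation}\label{io}
|\eta_T|\le\frac{8}{1-r}\Big(\sum_{n=1}^Tr^{T-n}\xi_n^2\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
The function $E(v)=v-\phi(v)$ is nondecreasing and Lipschitz. Set
$V(v)=\int_0^v\phi\,dE\ge0$. Since $\phi$ is nondecreasing, for all real $v,v'$
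we have
\begin{equation}\label{convex}
V(v)-V(v')\le\phi(v)\,\big(E(v)-E(v')\big).
\end{equation}
Let $v_0=\xi_0=0$ and $e_n=E(v_n)$. Take (\ref{convex}) with $v=v_n$, once with
$v'=v_{n-1}$ and once with $v'=0$. Adding the two inequalities with weights $r$
and $1-r$ gives
\begin{equation*}
V(v_n)-rV(v_{n-1})\le\eta_n(e_n-re_{n-1}).
\end{equation*}
Multiply by $r^{-n}$ and sum over $1\le n\le T$. The left side telescopes to
$r^{-T}V(v_T)\ge0$, hence
\begin{equation}\label{iqc}
\sum_{n=1}^Tr^{-n}\eta_n(e_n-re_{n-1})\ge0.
\end{equation}

By (\ref{lure}), $e_n=\xi_n-\sum_{k\ge0}a_kr^k\eta_{n-k}$. With
$\Pi(z)=(1-z)W(z)$ this yields
\begin{equation*}
e_n-re_{n-1}=\xi_n-r\xi_{n-1}-\sum_{k\ge0}\Pi_kr^k\eta_{n-k}.
\end{equation*}
Insert this in (\ref{iqc}). Proposition~\ref{posit} and the Cauchy--Schwarz
inequality give
\begin{equation*}
\frac{1-\sqrt r}{1+\sqrt r}\,\|\eta\|^2\le(1+\sqrt r)\,\|\eta\|\,\|\xi\|.
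\end{equation*}
Thus $r^{-T/2}|\eta_T|\le\|\eta\|\le8\|\xi\|/(1-r)$.
\end{proof}

\subsection{Double averaging}

The next two theorems prove Theorem~\ref{main}(b).

\begin{theorem}\label{twoavg}
In (\ref{double}), take $\chi(q)=\log(A+q)$ and
\begin{equation*}
\bar y_n=\frac{2t_n+ws_n}{2+w},\qquad p_{n+1}=P_R\big(e^{\bar y_n}-A\big),
\qquad R=\frac{2-w}{w^2}.
\end{equation*}
This AQM is smooth and globally stable, and its load exponent is $R$. For every
admissible response, $|y_n-y^*|\le c\,(1-w)^{n/2}\delta$, where
$\delta=\max\{|s_0-y^*|,|t_0-y^*|\}$ and $c$ depends only on $w$.
\end{theorem}

\begin{proof}
Let $r=1-w$. The sample $y_{n-k}$ has weight $wr^{k-1}$ in $s_{n-1}$ and weight
$w^2kr^{k-1}$ in $t_{n-1}$. Since $R-1=r(2+w)/w^2$, the AQM has the form
(\ref{scheme}) with $a_k=2k+1$, that is,
\begin{equation*}
W(z)=\frac{1+z}{(1-z)^2}.
\end{equation*}
Condition (\ref{freq}) holds because $(1+z)/(1-z)$ has positive real part. The
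initial values $s_0,t_0$ contribute $|\xi_n|\le(R-1)nr^{n-1}\delta$. Hence
$\sum_{n\ge1}r^{-n}\xi_n^2$ is at most a constant times $\delta^2$, and
(\ref{io}) gives the stated bound. By (\ref{double}), the rest state is then
Lyapunov stable and attracts all orbits. The exponent is given by
(\ref{range}).
\end{proof}

Local stability would allow twice this exponent. Indeed, the law $P_R$ with
$R=(2-w)^2/w^2$, applied to $e^{t_n}-A$, gives $H_q(z)=((1+rz)/(1-rz))^2$. This
function avoids $(-\infty,0]$ on the closed unit disk, so all operating points
are robustly stable. The obstruction is nonlinear: it is a cycle in which the
queue makes one spike per period.

\begin{theorem}\label{spikes}
$\limsup_{w\to0}w^2R^*(w)\le2$.
\end{theorem}

\begin{proof}
Suppose not. By Proposition~\ref{omit}, there are $\gamma>2$ and a sequence of
smooth, globally stable AQMs with $w\to0$, each with an operating point $q$ such
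that $w^2H_q(1)\ge\gamma$. By (\ref{hk2}),
\begin{equation*}
H_q(z)=\frac{1+(\kappa_1+\kappa_0-2)rz+(1-\kappa_0)r^2z^2}{(1-rz)^2}.
\end{equation*}
The numerator has no zero in $\mathbb D$. Therefore $|1-\kappa_0|r^2\le1$ and
$|\kappa_1+\kappa_0-2|r\le2$. Along a subsequence,
$\kappa_0\to\bar\kappa_0\ge0$ and $\kappa_1\to\bar\kappa_1$. Since
$w^2H_q(1)=w^2+\kappa_1r+\kappa_0rw$, we have $\bar\kappa_1\ge\gamma>2$. Fix an
integer $L\ge2$ with $\bar\kappa_1(L-1)>2L$.

For $1\le n\le L$, set $S_n=\sum_{j\ge0}h_{n+jL}$. For $n<L$, summing the
geometric series gives
\begin{equation*}
S_n-S_L=\kappa_0g_n(r)+\kappa_1rg_n'(r),\qquad
g_n(r)=\frac{r^n+\dots+r^{L-1}}{1+\dots+r^{L-1}}.
\end{equation*}
Here $g_n(1)=(L-n)/L$ and $g_n'(1)=n(L-n)/(2L)\ge(L-1)/(2L)$. So $S_n-S_L$ has a
limit greater than $1$. From now on, fix an AQM of the sequence for which
\begin{equation}\label{margin}
S_n>S_L+1\qquad(1\le n<L).
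\end{equation}

Let $y^\circ,u^\circ$ be the rest values at its operating point. Feed the AQM
with the $L$-periodic signal given by $y_n=y^\circ+\varepsilon$ if $L$ divides
$n$, and $y_n=y^\circ$ otherwise. The averages in (\ref{double}) have a unique
$L$-periodic response to this signal. By smoothness, the resulting control is
\begin{equation*}
u_n=u^\circ+\varepsilon S_n+o(\varepsilon)\qquad(1\le n\le L).
\end{equation*}
By (\ref{margin}), for small $\varepsilon>0$ we have $u_n\ge u_L+\varepsilon$
whenever $1\le n<L$. Now consider the response defined by
\begin{equation*}
y=y^\circ+[\,u_L+\varepsilon-u\,]_0^{\varepsilon}.
\end{equation*}
It is admissible. It returns $y^\circ+\varepsilon$ at $u=u_L$, and $y^\circ$ at
$u=u_n$ for $1\le n<L$. Thus the periodic signal is a nonconstant orbit of the
closed loop, which contradicts global stability.
\end{proof}

\subsection{Finite memory}

Let $\vartheta=\pi/(m+2)$, and define $W_m(z)=\sum_{k=0}^ma_kz^k$ by
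\begin{equation}\label{window}
a_k=\frac{(m+2-k)\sin((k+1)\vartheta)+(m+1-k)\sin(k\vartheta)}{(m+2)\sin\vartheta}.
\end{equation}
Then $a_0=1$ and $a_k>0$ for $k\le m$, and the same formula gives $a_{m+1}=0$.
For large $m$ the weights follow the profile $(1-x)\sin\pi x$ with $x=k/m$.
Unlike in RED, the newest sample receives little weight.

\begin{proposition}\label{Wm}
The polynomial $W_m$ satisfies (\ref{freq}), and $W_m(1)=R_m$.
\end{proposition}

\begin{proof}
Write $n=m+2$ and $\Pi(z)=(1-z)W_m(z)$. From (\ref{window}) and the identity
$\sin((k+1)\vartheta)-\sin((k-1)\vartheta)=2\sin\vartheta\cos k\vartheta$,
\begin{equation*}
\Pi_k=a_k-a_{k-1}=\frac2n\left((n-k)\cos k\vartheta
-\frac{\sin k\vartheta}{\sin\vartheta}\right)\qquad(1\le k\le n-1).
\end{equation*}
Let $c_j=\cos((j+\frac12)\vartheta)$. The product formula for cosines gives
\begin{equation*}
\sum_{j=0}^{n-1-k}c_jc_{j+k}=\frac12\left((n-k)\cos k\vartheta
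-\frac{\sin k\vartheta}{\sin\vartheta}\right)\qquad(0\le k\le n-1).
\end{equation*}
Consequently,
\begin{equation*}
\re\Pi(e^{i\theta})=\frac2n\Big|\sum_{j=0}^{n-1}c_je^{ij\theta}\Big|^2\ge0,
\end{equation*}
and (\ref{freq}) follows from the minimum principle. Finally, collecting equal
sines and using the symmetry $j\mapsto n-j$,
\begin{equation*}
n\sin\vartheta\;W_m(1)=2\sum_{j=1}^{n-1}(n-j)\sin j\vartheta
=n\sum_{j=1}^{n-1}\sin j\vartheta=n\cot\frac\vartheta2.
\end{equation*}
Hence $W_m(1)=\frac12\csc^2(\vartheta/2)=R_m$.
\end{proof}

\begin{theorem}\label{fir}
For $0<r<1$, the AQM (\ref{scheme}) with $W=W_m$ is smooth and globally stable,
has memory $m$, and has load exponent $W_m(r)$. For every admissible response
and every $n\ge1$,
\begin{equation}\label{rate}
|y_n-y^*|\le\frac{8\sqrt m\,R_m}{1-r}\;r^{n/2}\max_{-m<j\le0}|y_j-y^*|.
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta$ be the maximum in (\ref{rate}). The initial state contributes
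$\xi_n=-\sum_{k=n}^ma_kr^k(y_{n-k}-y^*)$. Thus $|\xi_n|\le R_mr^n\delta$ for
$n\le m$, and $\xi_n=0$ for $n>m$. By Proposition~\ref{Wm} we may apply
(\ref{io}), which gives (\ref{rate}) and hence global stability. The exponent is
given by (\ref{range}).
\end{proof}

As $r$ runs over $(0,1)$, $W_m(r)$ takes every value in $(1,R_m)$. This completes
the proof of Theorem~\ref{main}.

\begin{remark}\label{fast}
The quadratic exponent is compatible with fast convergence. For $r=1-1/(2m)$ we
have $W_m(r)\ge r^mR_m\ge R_m/2$. By (\ref{rate}), any initial error is reduced
by a factor $\varepsilon\le1/2$ within $O(m\log(m/\varepsilon))$ steps,
uniformly over all admissible responses.
\end{remark}

\section{Time-varying traffic}\label{sec-6}

Let now $q_n=Q_n(p_n)$, where each $Q_n$ is admissible. We say that the traffic
has \emph{drift at most $\nu$} if
\begin{equation*}
\big|\log(A+Q_{n+1}(p))-\log(A+Q_n(p))\big|\le\nu\qquad\text{for all }n,p.
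\end{equation*}
In (\ref{queue}) this holds if $A_2$ is fixed and $N$ changes by a factor of at
most $e^\nu$ per step.

\begin{theorem}
Consider the AQM of Theorem~\ref{twoavg} or Theorem~\ref{fir}, and let $y_n^*$
be its equilibrium for $Q_n$. If the drift is at most $\nu$, then every orbit
satisfies $\limsup_n|y_n-y_n^*|\le c\nu$. The constant $c$ depends only on $w$
in the first case, and only on $m$ and $r$ in the second.
\end{theorem}

\begin{proof}
Fix $T$. For $1\le n\le T$, let $\varepsilon_n=y_n-\log(A+Q_T(p_n))$, so that
$|\varepsilon_n|\le\nu(T-n)$. Up to time $T$, the sequence
$\eta_n=y_n-\varepsilon_n-y_T^*$ solves (\ref{lure}), with the function $\phi$
of the response $Q_T$ and with
\begin{equation*}
\xi_n=\xi_n^0-\sum_{k=1}^{n-1}h_k\varepsilon_{n-k}.
\end{equation*}
Here $\xi^0$ comes from the initial state. Its contribution to (\ref{io}) is
$O(r^{T/2})$ as before, since $\delta\le\log(1+B/A)$. The other term contributes
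at most
\begin{equation*}
\frac{8\nu}{1-r}\Big(\sum_{j\ge0}r^j\Big(\sum_{k\ge1}(j+k)h_k\Big)^2\Big)^{1/2}=:c\nu.
\end{equation*}
Since $\eta_T=y_T-y_T^*$, the claim follows.
\end{proof}

Some restriction on the drift is needed for a quadratic exponent. Call an AQM
\emph{unconditionally stable} if, for every sequence of admissible responses,
each orbit is Lyapunov stable and attracts all the others.

\begin{theorem}\label{switch}
A smooth, unconditionally stable AQM with memory $m$ has load exponent at most
$4m+1$. Every exponent in $(1,m+1)$ is attained by such an AQM.
\end{theorem}

\begin{proof}
Fix an operating point $q$ and an integer $1\le L\le m$. Let $(N,A_2)$ vary with
period $L$ subject to (\ref{equil}). The rest state is then an orbit. Its
linearization is (\ref{lin}) with $b$ replaced by an arbitrary $L$-periodic
sequence $b_n\in(0,1]$. By stability, the linearized period map has spectral
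radius at most $1$, and by continuity this remains true for $b_n\in[0,1]$.

Take $b_n=b\in(0,1]$ if $L$ divides $n$, and $b_n=0$ otherwise. Set
$G(z)=1+\sum_{j\ge1}h_{jL}z^j$. If $G(z)=1-1/b$ with $z\in\mathbb D$, then the
sequence with $\eta_{jL}=z^{-j}$ and all other terms zero is an exponentially
growing solution. So $G$ takes no value in $(-\infty,0]$ on $\mathbb D$.
Proposition~\ref{coef}(a), applied to its first coefficient, gives
$|h_L|\le4$. Hence $H_q(1)\le4m+1$, and Proposition~\ref{omit} gives the bound.

Conversely, use (\ref{scheme}) with
\begin{equation*}
W(z)=1+2\sum_{k=1}^m\Big(1-\frac k{m+1}\Big)z^k.
\end{equation*}
Then $W(1)=m+1$, and $\re W$ is the Fej\'er kernel on the unit circle, so it is
nonnegative on $\mathbb D$. Let $\eta_n$, $n\ge1$, be the difference between two
orbits. It satisfies (\ref{lure}) with $\phi(v_n)$ replaced by $b_nv_n$ for some
$b_n\in[0,1]$, where $\xi$ comes from the difference of the initial states.
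Therefore
\begin{equation*}
0\le\eta_n(v_n-\eta_n)=\eta_n\Big(\xi_n-\sum_{k\ge0}a_kr^k\eta_{n-k}\Big).
\end{equation*}
Proposition~\ref{posit} with $\Pi=W$ gives $\|\eta\|\le4\|\xi\|/(1-r)$. We
conclude as in Theorem~\ref{fir} that the AQM is unconditionally stable, with
load exponent $W(r)$.
\end{proof}

\begin{remark}
An integrator, as in the PI controller \cite{HMTG}, never forgets and is outside
Theorem~\ref{main}. It can place the equilibrium at the target for all feasible
loads, but its recovery time is limited. Consider any rule that is linear in our
variables,
\begin{equation*}
u_n=u^*+\sum_{k\ge1}h_k(y_{n-k}-y^*),
\end{equation*}
with $h_k$ of at most polynomial growth. Suppose that (\ref{lin}) has no
exponentially growing solution for any $b\in(0,1]$. Then $|h_k|\le4k$ by
Proposition~\ref{coef}(a).

Let $A_2=A$ and $\Delta=\log(1+B/A)$. Suppose that the system is at rest until,
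at time $1$, $\log N$ jumps by $\pm J\Delta$. Then
$|u_n-u^*|\le2n(n-1)\Delta$, so the buffer stays full or empty as long as
$2n(n-1)\le J-1$. For a PI rule, $h_k=h_2$ for all $k\ge2$, hence $|h_k|\le8$,
and the buffer stays full or empty as long as $8(n-1)\le J-1$.

By contrast, take the design of Remark~\ref{fast} with thresholds $0$ and $B$. A
memory $m=O(\sqrt J)$ covers a range of loads of this size, and the error is
reduced by any fixed factor in $O(\sqrt J\log J)$ steps as $J\to\infty$. This
meets the lower bound for linear rules up to the logarithm.
\end{remark}

\section{Numerical example}\label{sec-7}

The network of \cite{ADGMV} has $A_2=A=3852$, $B=2000$, $K=1.225$,
$q_{\min}=500$, $q_{\max}=1500$ and $p_{\max}=1$. Thus $\Gamma=5352/4352$, and the
queue can be held below $q_{\max}$ for at most $4368$ users. The table compares
five AQMs on this network. Its first two entries follow from the bifurcation
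values $NK\simeq1950$ and $NK\simeq1450$ reported in \cite{ADGMV}. The others are
evaluations of (\ref{range}); no simulation is involved.

\begin{center}
\begin{tabular}{lcc}
\toprule
AQM & $R$ & largest/smallest load\\
\midrule
RED, linear law, $w=0.15$ & & $\lesssim2.7$\\
RED, beta law $(0.5,0.2)$, $w=0.15$ & & $\lesssim3.7$\\
RED, optimal law, $w=0.15$ & $13.3$ & $15.8$\\
Memory $m=13$, $r=0.98$ & $41.0$ & $4.8\times10^3$\\
Double averaging, $w=0.15$ & $82.2$ & $2.4\times10^7$\\
\bottomrule
\end{tabular}
\end{center}

Regulating the whole interval $1\le N\le4368$ requires $R>40.5$. The last two
designs regulate this interval and are globally stable. RED cannot do so with any
drop law unless $w<0.05$. No smooth AQM can do so with memory $m\le8$, because
$\csc^2(\pi/18)<34$.

The gain of the finite window does not come from a slower average. The mean age
$\sum kh_k/\sum h_k$ of its samples is below $5.7$ steps, against $1/w\simeq6.7$
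steps for RED. For double averaging it is about $12$ steps.

\section{Conclusion and outlook}\label{sec-8}

In the discrete-time TCP-RED model, the drop law with the widest range of stable
loads is a power of $A+\bar q$, and its load exponent is $2/w$. At a given weight
and with given thresholds, no other nondecreasing law does better. Changing the
average makes the exponent quadratic in the averaging time, with global stability
for every admissible response. For smooth rules this order is optimal, and for
double averaging the leading constant is optimal as well.

Three limitations should be stated. First, for memory $m$ our bounds differ by a
factor that tends to $2$, and we have not closed this gap. Theorem~\ref{spikes}
suggests that cycles with isolated spikes are the place to look. Second, the
upper bounds other than the one for RED assume smoothness at the rest states, so
they do not cover switching rules or rules that keep the state of a search.
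Third, the model lets the sources settle between two samples, and
Theorem~\ref{switch} shows that smooth rules with finite memory lose the quadratic
gain if they must be stable under arbitrarily varying traffic. How much of the
gain survives at the packet level remains to be tested.

\end{document}
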